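# Exponential Mixing of Discrete-time Phase-coupled Oscillators over Random Networks with Strong Intermittent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of discrete-time phase oscillators whose links are switched on independently, with probability $p$, at each sampling instant. The graph is connected, the coupling function is odd, attractive and analytic, and neighbors have different frequencies. The probability $p$ is bounded away from one, and the gain $h=\kappa\tau$ (link strength times sampling time) is below an explicit bound. The relative phases form a Markov chain that is never irreducible, so Harris theory does not apply. We prove that, once $\kappa$ exceeds a threshold depending on $h$, the chain has a unique stationary law for every such $p$, and converges to it exponentially fast from every initial condition. No lower bound on the mean coupling $\kappa p$ is needed. Long-run averages of smooth observables are then analytic in $p$, and two neighbors share a mean frequency for at most finitely many values of $p$. For large $\kappa p$, mixing holds at all admissible gains and the stationary law concentrates on the in-phase set. For small $\kappa p$ and small gain, the result covers complete networks that we prove to be chaotic. The main tool is a spectral criterion on Sobolev spaces of continuous functions that assumes neither contraction nor expansion.

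## I. Introduction

Networks of oscillators often communicate over links that are available only part of the time. Their performance is measured by long-run quantities, such as the fraction of time that neighbors spend close in phase and the mean frequency of each oscillator. Without link failures, these quantities need not be properties of the network alone. Several locked states may coexist, and the initial condition decides among them [2], [3]. Below the locking threshold the motion may be chaotic [4].

Jafarian, Mamduhi and Johansson [1] proposed to study such networks through the stability theory of Markov chains. They call a network stochastic phase-cohesive if the relative phases return to a desired set with probability one. Their stronger notion is modeled on positive Harris recurrence, and aims at convergence to a stationary regime. For Bernoulli links they give a recurrence condition, which asks for a large mean coupling and a small gain per step.

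Recurrence does not say how much time is spent in a set, or whether that time depends on the initial condition. Harris theory supplies these answers when the noise has a density. A Bernoulli network, however, chooses among finitely many maps, so its law is atomic at all times. Our objective is to prove that a unique stationary regime is reached nevertheless, also when the mean coupling is too weak for cohesiveness.

### A. Related works

For identical oscillators, randomized gossip is known to remove spurious equilibria on the circle [6]. Continuous-time Kuramoto models on dynamic random graphs, mainly with equal frequencies, are studied in [7]. For vector fields switched at exponentially distributed times, bracket and accessibility conditions give a unique stationary law [8], [9]. Those proofs use the density of the switching times, which sampling destroys.

For finitely many random maps, negative Lyapunov exponents yield quasi-compactness on Hölder spaces [10], [11]. Results for chaotic maps are more recent. DeWitt and Dolgopyat [12] prove an essential spectral gap on Sobolev spaces of small index for volume-preserving maps that are coexpanding on average; see also [13]. Those spaces do not control individual initial conditions. Equidistribution from individual points is obtained in [14] near pairs of conservative Anosov maps of the two-torus. Bénard and Zhang [15] obtain it near the volume-preserving regime, under gap, pinching and ergodicity conditions. Ben Ovadia [16] proves quasi-compactness for dissipative maps under an effective expansion condition. The networks below pass from expansion to contraction as $p$ varies, so we need an argument that does not depend on the sign of the top exponent.

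Several ideas are borrowed. We follow [12] in bounding an essential spectral radius by symbol calculus. The Jacobian identity (6) was used for random matrices by Furstenberg [17]. The link between volume contraction and the absence of a common invariant measure appears in [18]. Submersions in the switching times come from [8], [9], and steering by pairwise updates from [6].

### B. Main contributions

All results hold under Assumptions 1 and 2 below.

First, we prove exponential convergence to a unique stationary law from every initial condition (Theorem 1). This holds if $\kappa p$ is large. It also holds for all admissible $p$, however small, if $\kappa$ is large in terms of the gain $h$.

Second, we derive the long-run statistics (Corollary 1). Time averages and mean frequencies do not depend on the initial condition. In the second case above, they are analytic in $p$ for smooth observables, and frequency synchronization fails for all but finitely many $p$.

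Third, we describe both ends of the range. For large $\kappa p$, the network contracts and lies outside the in-phase set with exponentially small stationary probability (Proposition 1). For small $h$, large $\kappa$ and small $\kappa p$, complete networks of at least 17 oscillators have a positive Lyapunov exponent (Proposition 2).

Fourth, we give the spectral criterion that replaces contraction (Theorem 2), and verify it for the network (Proposition 3).

We know of no earlier uniqueness result for this model outside the contracting regime. Remark 1 states what remains open.

### C. Outline

Section II introduces the model, and Section III states the problem. Section IV contains the results on networks, and Section V the spectral criterion. Section VI concludes. The proofs are collected in the appendices.

**Notation:** The Euclidean norm is $|\cdot|$, the unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$, and $T_u$ is translation by $u$. For a diffeomorphism $f$ we write $J_f=|\det Df|$. Volume measures have total mass one, and $\nu(\varphi)=\int\varphi\,d\nu$.

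## II. Model and Preliminaries

Let $G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n\ge2$ nodes and $m$ edges, and let $\mathcal N_i$ be the set of neighbors of $i$. We study the random network of [1, Sec. V],

$$\theta_i(k+1)=\theta_i(k)+\tau\omega_i-\kappa\tau\sum_{j\in\mathcal N_i}\beta_{i,j}(k)\,\Psi\big(\theta_i(k)-\theta_j(k)\big)\pmod{2\pi}.\tag{1}$$

Here $\tau>0$ is the sampling time and $\kappa>0$ is the link strength. The variables $\beta_{i,j}(k)=\beta_{j,i}(k)$ are Bernoulli with mean $p$, independent over edges and times.

**Assumption 1.** The function $\Psi$ is real-analytic, odd, $2\pi$-periodic and positive on $(0,\pi)$, and $\Psi'(0)>0$. The graph is connected, and $\omega_i\ne\omega_j$ for every edge $\{i,j\}$.

Both $\sin\theta$ and the function $\sin\theta+0.3\sin3\theta$ used in [1] qualify. Put $\Psi_1=\max|\Psi'|$, and fix any $\bar p\in(0,1)$.

**Assumption 2.** The parameters satisfy

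$$0<p\le\bar p,\qquad h:=\kappa\tau\le h_0:=\frac1{40\,m\,n^2\,\Psi_1}.$$

Both assumptions are in force throughout. Thresholds may depend on $G,\Psi,\omega,\bar p$, and any further dependence is stated.

### A. Preliminaries

*Graph theory.* Orient the edges, and let $b_e$ be the column of the incidence matrix for edge $e$. Put $d=n-1$ and identify $\mathbf 1_n^\perp$ with $\mathbb R^d$. The vectors $b_e$ of a spanning tree form a basis of $\mathbb R^d$. With $\lambda_2>0$ the algebraic connectivity,

$$\lambda_2|v|^2\le\sum_{e\in\mathcal E}(b_e\cdot v)^2\le n|v|^2,\qquad v\in\mathbb R^d.$$

*State space.* Phase vectors modulo a common rotation form a flat $d$-dimensional torus $M$. It is the quotient of $\mathbf 1_n^\perp$ by the projection of $2\pi\mathbb Z^n$. The relative phase on edge $e$ is $x_e=b_e\cdot x$ modulo $2\pi$. We may assume $\sum_i\omega_i=0$. Assumption 1 says that $b_e\cdot\omega\neq0$ for all $e$. For $E\subset\mathcal E$ define

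$$g_E(x)=x-h\sum_{e\in E}\Psi(x_e)\,b_e,\qquad F_E=T_{\tau\omega}\circ g_E,\tag{2}$$

and write $g_e=g_{\{e\}}$. Since $\|Dg_E-I\|\le nh\Psi_1<1$, these maps are analytic diffeomorphisms of $M$.

Let $F$ be the random map $F_E$, where $E$ is the set of links that are on. The relative phase process is $\Theta(k)=F^{(k)}(\Theta(0))$. Here $f^{(k)}$ denotes the composition of $k$ independent copies of a random map $f$.

*Markov operators.* Let $P\varphi=\mathbf E[\varphi\circ F]$. We call the spaces $C^\alpha(M)$ with $0<\alpha<1$, and $H^s(M)$ with $s>d/2$, *admissible*. They embed in $C(M)$, and $P$ is bounded on each of them.

The essential norm $\|\cdot\|_{\rm ess}$ is the distance to the compact operators. An operator is *quasi-compact* if some power has essential norm less than one. Its spectrum outside some disc of radius less than one then consists of finitely many eigenvalues of finite algebraic multiplicity. We use two classical results.

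- **(F1)** [19] Let $[\cdot]_\alpha$ be the Hölder seminorm. If $[P^k\varphi]_\alpha\le\vartheta[\varphi]_\alpha+C\|\varphi\|_\infty$ for some $k$, some $\vartheta<1$ and all $\varphi\in C^\alpha$, then $P$ is quasi-compact on $C^\alpha$.
- **(F2)** [20] Suppose a Feller chain on a compact metric space has a unique stationary law $\nu$. Then, from every initial point, its empirical measures converge weakly to $\nu$ almost surely.

*Pseudodifferential operators.* We need the following facts about classical pseudodifferential operators on $M$ [22], [23]. Write $\hat M=M\times\mathbb S^{d-1}$.

- **(F3)** Principal symbols multiply under composition and are conjugated under adjoints. The operator $(1-\Delta)^{s/2}$ has principal symbol $|\xi|^s$. Every smooth function on $\hat M$ is the principal symbol of an operator of order zero.
- **(F4)** For a smooth diffeomorphism $f$, let $V_f\varphi=J_f^{1/2}\,\varphi\circ f$. This operator is unitary on $L^2(M)$. If $A$ has principal symbol $a$, then $V_fAV_f^{-1}$ has principal symbol $a(f(x),Df(x)^{-\top}\xi)$.
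- **(F5)** An operator of order zero with principal symbol $a$ has essential norm $\max_{\hat M}|a|$ on $L^2(M)$.

## III. Problem formulation

### A. Exponential mixing

**Definition 1.** The process $\Theta$ is *exponentially mixing* if there are a probability measure $\nu$ on $M$ and constants $C,c>0$ such that

$$\big|\mathbf E_x[\varphi(\Theta(k))]-\nu(\varphi)\big|\le Ce^{-ck}\|\varphi\|_{\rm Lip}\tag{3}$$

for all $x\in M$, all $k\ge0$ and all Lipschitz functions $\varphi$. The constants may depend on all parameters of (1).

Integrating (3) shows that $\nu$ is then the only stationary law.

**Definition 2.** The operator $P$ has a *spectral gap* on an admissible space if $\|P^k\varphi-\nu(\varphi)\|\le Ce^{-ck}\|\varphi\|$ in the norm of that space, for some probability measure $\nu$ and some $C,c>0$.

### B. In-phase and binary sets

As in [1], the in-phase set is $S_G(\gamma)=\{x:|x_e|\le\gamma\text{ for all }e\}$, where $|x_e|$ is the geodesic distance to zero. All coupling terms vanish on the finite set of binary states

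$$\mathcal Z=\{x: x_e\in\{0,\pi\}\text{ for all }e\}.$$

We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin. Note that $\mathbb B_r\subset S_G(\sqrt2\,r)$.

### C. Problem statement

**Problem 1.** Find conditions under which (1) is exponentially mixing, without requiring the mean coupling $\kappa p$ to dominate the frequency differences. Determine how the stationary law depends on $p$, and when it concentrates on $S_G(\gamma)$.

## IV. Oscillators in a random network

### A. Markov properties

A chain is $\psi$-irreducible if there is a nonzero measure whose sets of positive mass can all be reached from every point [5].

**Lemma 1.** *The chain $\Theta$ is not $\psi$-irreducible on $M$.*

Thus the irreducibility invoked in [1, Sec. V] is not available on the full state space, and we do not rely on the results proved there. The next lemma takes its place.

**Lemma 2.** *There is $K_*$ with the following property. If $\kappa\ge K_*$ and $P$ is quasi-compact on an admissible space, then $P$ has a spectral gap on that space and $\Theta$ is exponentially mixing.*

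### B. Exponential mixing

**Theorem 1.** *Consider (1) under Assumptions 1 and 2. There are a constant $K_0$ and, for each $h\in(0,h_0]$, a constant $K_1(h)$ such that $\Theta$ is exponentially mixing in each of the following cases:*

- **(A)** *$\kappa p\ge K_0$;*
- **(B)** *$\kappa\ge K_1(h)$, with $p\in(0,\bar p]$ arbitrary.*

*In both cases $P$ has a spectral gap on an admissible space.*

**Sketch of the proof:** By Lemma 2, it suffices to prove quasi-compactness. For large $\kappa p$, the chain reaches a neighborhood of the origin much faster than it leaves it, and it contracts there. For bounded $\kappa p$ and large $\kappa$, links are on only rarely, and the time between activations is close in law to a continuous variable. This approximation says nothing about scales finer than $\tau$. Theorem 2 controls all those scales through an inequality that involves only first derivatives and is stable under weak approximation. See Appendix G. □

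**Corollary 1** (Long-run statistics). *Under the conditions of Theorem 1, the following statements hold.*

1. *From every initial condition, the empirical measures of $\Theta$ converge weakly to $\nu$ almost surely. The phases in (1), taken without reduction modulo $2\pi$, satisfy almost surely*
$$\frac{\theta_i(k)}{k\tau}\to\Omega_i:=\omega_i-\kappa p\sum_{j\in\mathcal N_i}\int\Psi(\theta_i-\theta_j)\,d\nu.$$
2. *Fix $\kappa,\tau$ as in case (B). For every smooth $\varphi$, the function $p\mapsto\nu_p(\varphi)$ is real-analytic on $(0,\bar p]$.*
3. *Fix $\kappa,\tau$ as in case (B). For every edge $\{i,j\}$, the equality $\Omega_i=\Omega_j$ holds for at most finitely many $p\in(0,\bar p]$.*

### C. Cohesive and chaotic regimes

**Proposition 1.** *For every $\gamma>0$ there are $K(\gamma),c(\gamma)>0$ such that the following statements hold whenever $\kappa p\ge K(\gamma)$.*

1. *For some $\alpha\in(0,1)$, the quantity $\sup_x\mathbf E\|DF^{(k)}(x)\|^\alpha$ decays exponentially in $k$, and $P$ has a spectral gap on $C^\alpha$.*
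2. *The stationary law satisfies $\nu(S_G(\gamma))\ge1-3e^{-c(\gamma)p/\tau}$.*

**Proposition 2.** *Let $G$ be complete with $n\ge17$, and fix a sufficiently small $h$. If $\kappa$ is large enough and $\kappa p$ is small enough, both in terms of $h$, then for every $x\in M$ and $v\ne0$,*

$$\liminf_{k\to\infty}\frac1k\log|DF^{(k)}(x)v|>0\quad\text{almost surely.}$$

For such a network with $\kappa$ large, raising $p$ from $0$ to $\bar p$ turns chaos into contraction. By Corollary 1, the stationary averages remain analytic throughout.

**Remark 1** (Scope). The restriction $p<1$ is necessary. On a ring of $n\ge5$ sine-coupled oscillators with $p=1$ and large $\kappa$, the in-phase state and a twisted state both persist as attractors.

The constants $K_0$, $K_1(h)$ and the mixing rate are not explicit, and we do not show that $K_1(h)$ stays bounded as $h\to0$. Hence the limit $\tau\to0$ with $\kappa$ and $p$ fixed is covered when $\kappa p\ge K_0$, and is left open otherwise.

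## V. Quasi-compactness without contraction

A diffeomorphism $f$ acts on $\hat M$ by

$$\hat f(x,\xi)=\Big(f(x),\frac{Df(x)^{-\top}\xi}{|Df(x)^{-\top}\xi|}\Big).$$

Define three weights,

$$w_1(f;x,\xi)=\frac{J_f(x)^{-1/2}}{|Df(x)^{-\top}\xi|^{d}},\qquad w_2(f;x)=J_f(x)^{1/2},\qquad w_3(f;x)=\|Df(x)\|^\alpha.\tag{4}$$

The first two are multiplicative along compositions, and the third is submultiplicative. For a random map $f$, put

$$\langle w\rangle_k(f)=\sup_{z}\mathbf E\,w(f^{(k)};z).$$

This quantity is submultiplicative in $k$.

**Theorem 2.** *Let $f$ be a random smooth diffeomorphism of a flat $d$-dimensional torus, taking finitely many values. Suppose that for some $k$,*

$$\langle w_1\rangle_k(f)\;\langle w_2\rangle_k(f^{-1})<1.\tag{5}$$

*Then $\varphi\mapsto\mathbf E[\varphi\circ f]$ is quasi-compact on $H^s$ for all $s$ near $d/2$, and in particular on an admissible space.*

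The index $d/2$ plays two roles. It is the threshold above which Sobolev functions are continuous. It is also the index at which stretching cancels on average. Indeed, polar coordinates give $\int_{\mathbb S^{d-1}}|A\xi|^{-d}d\xi=|\det A|^{-1}$ for invertible $A$, and therefore

$$\int_{\mathbb S^{d-1}}w_1(f;x,\xi)\,d\xi=J_f(x)^{1/2}.\tag{6}$$

If the noise spreads out points and directions, both factors in (5) are thus comparable to $\mathbf E\int J_{f^{(k)}}^{1/2}dx$. This number is at most one, and it is small when the maps concentrate volume. The top Lyapunov exponent does not enter.

**Proposition 3.** *Fix $h\in(0,h_0]$ and $K>0$. If $\kappa$ is large enough in terms of $h$ and $K$, and $\kappa p\le K$, then the network map $F$ satisfies (5) for some $k$.*

## VI. Conclusions

Under Assumptions 1 and 2, a Bernoulli network with sufficiently strong links has a single stationary regime, which it approaches exponentially fast from every initial condition. At a fixed gain, this holds from the cohesive range down to arbitrarily small link probabilities, and it includes chaotic networks. The proof needs no irreducibility, and outside the cohesive range it uses concentration of volume in place of contraction. The main remaining question is whether the threshold in case (B) can be made independent of the gain.

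## Appendix A: Proof of Lemma 1

The maps $F_E$ generate a countable group. Since $M$ is uncountable, this group has two disjoint orbits $O_1$ and $O_2$. A chain started in $O_i$ never visits $M\setminus O_i$. An irreducibility measure therefore vanishes on both complements, and their union is $M$. □

## Appendix B: Proof of Lemma 2

**Near the origin.** Fix $r_0>0$ such that $\mathbb B_{2r_0}$ is an embedded Euclidean ball and $\Psi'\ge\Psi'(0)/2$ on $[-2r_0,2r_0]$. For $x\in\mathbb B_{r_0}$ we have $Dg_E(x)=I-Y$ and $g_E(x)=(I-\tilde Y)x$. Both $Y$ and $\tilde Y$ have the form $\sum_{e\in E}a_eb_eb_e^\top$ with $h\Psi'(0)/2\le a_e\le h\Psi_1$. Any such matrix satisfies $0\preceq Y\preceq I$, so

$$|(I-Y)v|^2\le|v|^2-\frac{h\Psi'(0)}2\sum_{e\in E}(b_e\cdot v)^2.\tag{7}$$

Put $c_0=\Psi'(0)\lambda_2/2$.

**Leaving the binary states.** Fix $\delta_0>0$ such that distinct points of the lift of $\mathcal Z$ to $\mathbb R^d$ are at least $8\delta_0$ apart. For $\delta\le\delta_0$, the triangle inequality gives $\operatorname{dist}(x+u,\mathcal Z)\ge\delta$ in each of the cases

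$$\operatorname{dist}(x,\mathcal Z)\ge2\delta,\ \ |u|\le\delta;\qquad\operatorname{dist}(x,\mathcal Z)<2\delta,\ \ 3\delta\le|u|\le4\delta.\tag{8}$$

**Lemma 3** (Steering). *For $r,\delta>0$ there are $L_0,\eta>0$, independent of $h$, with the following property. If $\operatorname{dist}(x,\mathcal Z)\ge\delta$, there are edges $e_1,\dots,e_\ell$ with $1\le\ell\le L_0/h$ such that*

$$T_{u_\ell}g_{e_\ell}\cdots T_{u_1}g_{e_1}(x)\in\mathbb B_r\qquad\text{whenever }\textstyle\sum_j|u_j|\le\eta.$$

*Proof.* Call a homeomorphism of the space of phase vectors an *averaging map* for the edge $\{i,j\}$ if it has these properties:

- it changes only $\theta_i$ and $\theta_j$;
- it fixes them when they are equal or antipodal;
- otherwise it moves them toward each other along the shorter arc, by equal positive amounts, without their meeting.

The map $g_e$ is averaging, because $0<2h\Psi(t)<t$ on $(0,\pi)$. So is the time-one map of the vector field $-\Psi(x_e)b_e$.

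Fix one averaging map for each edge. We claim that their compositions bring any $x\notin\mathcal Z$ arbitrarily close to the origin.

Call a connected set $U\subset\mathcal V$ *gathered* if its phases lie in an open half circle and are not all equal. Since $x\notin\mathcal Z$, the endpoints of some edge form a gathered set. Sweep repeatedly through the edges inside a gathered set $U$. This preserves the mean $\bar\theta$ of its phases and keeps them in their convex hull. By injectivity, they never become all equal. Each sweep strictly decreases $\sum_{i\in U}(\theta_i-\bar\theta)^2$ unless all phases are equal. By compactness, the phases converge to $\bar\theta$.

Let $j\notin U$ be adjacent to $i\in U$. If $\theta_j\ne\bar\theta+\pi$, then $U\cup\{j\}$ is gathered after enough sweeps.

If $\theta_j=\bar\theta+\pi$, first sweep until $U$ lies in a very short arc. We can arrange that $\theta_i\ne\bar\theta$. To do so, take a shortest path in $U$ from $i$ to a node whose phase differs from $\bar\theta$, and apply its edges starting at the far end. Now apply the edge $\{i,j\}$. It moves $\theta_i$ by a small $\zeta\ne0$ and $\theta_j$ by $-\zeta$. The new mean $\bar\theta+\zeta/|U|$ is not antipodal to $\bar\theta+\pi-\zeta$, so further sweeps of $U$ make $U\cup\{j\}$ gathered.

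By induction $\mathcal V$ becomes gathered, and sweeping it proves the claim.

Now let $(x,h)$ range over the compact set $\{\operatorname{dist}(\cdot,\mathcal Z)\ge\delta\}\times[0,h_0]$. If $h>0$, the claim gives a nonempty word in the $g_e$ that takes $x$ into the interior of $\mathbb B_{r/2}$. The same word works for nearby $(x',h')$. If $h=0$, apply the claim to the time-one maps. Replace each of them by its Euler approximation $g_e^{\lfloor1/h'\rfloor}$, which converges uniformly as $h'\to0$. The resulting word works for all nearby $(x',h')$ with $h'>0$.

A finite cover yields $L_0$. Each $g_e$ is $(1+2h\Psi_1)$-Lipschitz, so the translations move the endpoint by at most $e^{2L_0\Psi_1}\sum_j|u_j|$. This yields $\eta$. □

**An accessible fixed point.** By (7), the map $F_{\mathcal E}$ is $(1-c_0h/2)$-Lipschitz on $\mathbb B_{r_0}$. It maps this ball into itself if $\kappa\ge2|\omega|/(c_0r_0)$. Its iterates on the ball then converge to a fixed point $x_*$.

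Take $L_0,\eta$ from Lemma 3 for $r_0,\delta_0$. Let $\kappa$ be so large that also $\tau|\omega|\le h_0|\omega|/\kappa\le\delta_0$ and $L_0|\omega|/\kappa\le\eta$. By (8), some power of $F_\emptyset$ takes any point to distance at least $\delta_0$ from $\mathcal Z$. Lemma 3 with $u_j=\tau\omega$ then takes it into $\mathbb B_{r_0}$. Hence every nonempty closed set that is mapped into itself by all $F_E$ contains $x_*$.

**The spectrum.** Since $\|P\varphi\|_\infty\le\|\varphi\|_\infty$, there is no eigenvalue of modulus greater than one, and no Jordan block on the unit circle.

Suppose $P\varphi=\lambda\varphi$ with $|\lambda|=1$ and $\varphi\ne0$. Every $F_E$ has positive probability. At each maximum point of $|\varphi|$ we therefore have $\varphi\circ F_E=\lambda\varphi$ for all $E$. So the set of maximum points is closed and invariant, and it contains $x_*$. Since $F_{\mathcal E}(x_*)=x_*$, it follows that $\lambda=1$. The same argument applied to $\varphi-\varphi(x_*)$ shows that $\varphi$ is constant.

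Thus $P^k$ converges exponentially to a projection onto the constants. This projection is positive and fixes $1$, so it is given by a probability measure $\nu$. This proves the spectral gap.

On $C^\alpha$, inequality (3) follows at once. On $H^s$, mollify a Lipschitz function $\varphi$ at scale $t\le1$. The uniform error is $O(t)\|\varphi\|_{\rm Lip}$, and the mollified function has $H^s$ norm $O(t^{-s})\|\varphi\|_{\rm Lip}$. The choice $t=e^{-ck/(s+1)}$ gives (3). □

## Appendix C: Sampling at activation times

Call a step *active* if some link is on, and put $q=(1-p)^m$. The gaps $N$ between active steps are geometric on $\{1,2,\dots\}$, with success probability $1-q\in[p,mp]$. The active sets $E$ are independent of each other and of the gaps, and satisfy

$$\mathbf P(e\in E)\ge\frac1m,\qquad\mathbf P(E=\{e\})\ge\pi_0:=\frac{(1-\bar p)^{m-1}}m.\tag{9}$$

Define the *sampled maps*

$$f_+=g_E\circ T_{N\tau\omega},\qquad f_-=g_E^{-1}\circ T_{-N\tau\omega}.$$

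**Lemma 4.** *Let $w$ be one of the weights (4). If $\langle w\rangle_j(f_\pm)<1$ for some $j$, then $\langle w\rangle_k(F^{\pm1})\to0$ exponentially in $k$.*

*Proof.* Translations have weight one. Let $\bar w\ge1$ bound the weights of all $g_E^{\pm1}$. In an independent sequence of copies of $F^{\pm1}$, let $W_i$ be the weight of the composition up to and including the $i$th active step, with $W_0=1$.

After the first map $g_E^{\pm1}$, the composition proceeds by independent copies of $f_\pm$. Hence $\mathbf EW_i\le\bar w\langle w\rangle_{i-1}(f_\pm)$, which is summable by submultiplicativity.

The weight of the first $k$ steps is $W_{I_k}$, where $I_k$ counts the active steps among them. Therefore

$$\langle w\rangle_k(F^{\pm1})\le\bar w\sum_{i\ge i_0}\langle w\rangle_{i-1}(f_\pm)+\bar w^{\,i_0}\,\mathbf P(I_k<i_0).$$

Let $k\to\infty$ and then $i_0\to\infty$. The left side tends to zero, and submultiplicativity makes the decay exponential. □

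Let $\mathbb H$ be the closure of $\mathbb R\omega$ in $M$. It is a subtorus.

**Lemma 5.** *Fix $h$, and suppose that $\tau\to0$ and $\tau/p\to\rho\in(0,\infty]$. Then $(E,N\tau\omega)$ converges in law to $(\{e\},U)$, where $e$ is a uniform edge independent of $U\in M$. If $\rho<\infty$, then $U=t\omega$ with $t$ exponential of mean $\rho/m$. If $\rho=\infty$, then $U$ has the Haar law on $\mathbb H$.*

*Proof.* We have $p\to0$. Hence $1-q\sim mp$, and $E$ is a single edge with probability tending to one. For a character $e^{\mathrm i\ell\cdot x}$ of $M$,

$$\mathbf E\,e^{\mathrm iN\tau\ell\cdot\omega}=\frac{(1-q)e^{\mathrm i\tau\ell\cdot\omega}}{1-qe^{\mathrm i\tau\ell\cdot\omega}}.$$

If $\rho<\infty$, this tends to $(1-\mathrm i\rho\,\ell\cdot\omega/m)^{-1}$. If $\rho=\infty$, it tends to $1$ when $\ell\cdot\omega=0$ and to $0$ otherwise. These are the Fourier coefficients of the stated laws. □

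We will apply Lemma 5 to continuous functions of an initial point $z\in\hat M$ and a fixed number of independent pairs $(E,N\tau\omega)$. All variables range over compact sets, so the expectations converge uniformly in $z$.

## Appendix D: Proof of Proposition 1

Put $r=\min(r_0,\gamma/\sqrt2)$ and $\varepsilon=\tau/p=h/(\kappa p)$. Consider the sampled chain

$$y_j=x_{j-1}+N_j\tau\omega,\qquad x_j=g_{E_j}(y_j).$$

The estimates below hold for large $\kappa p$, uniformly in $h$, $p$ and $x_0$. Note that $\varepsilon\le h_0/(\kappa p)$.

The length $X=N\tau|\omega|$ of a translation has mean at most $\varepsilon|\omega|$. It is stochastically dominated by $\varepsilon|\omega|(1+\chi)$, with $\chi$ a standard exponential variable. We can therefore fix $a>0$, depending only on $m$ and $|\omega|$, such that

$$\mathbf E\,e^{aX/\varepsilon}\le\Big(1-\frac1{2m}\Big)^{-1}\le2.\tag{10}$$

Put $c=ar/8$, and let $R$ be the least even integer with $R\ge e^{2c/\varepsilon}$.

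**Step 1: the chain stays near the origin.** Let $x_0\in\mathbb B_{r/4}$. Work in the lift $\mathbb R^d$, with $\mathcal W(x)=e^{a|x|/\varepsilon}$.

For $y\in\mathbb B_r$, inequality (7) gives $|g_E(y)|\le|y|$. Some edge $e$ satisfies $(b_e\cdot y)^2\ge\lambda_2|y|^2/m$, and it belongs to $E$ with probability at least $1/m$. In that case $|g_E(y)|\le(1-c_0h/(2m))|y|$. If also $|y|\ge r/4$, then $\mathcal W$ is multiplied by at most $\exp(-ac_0r\kappa p/(8m))\le1/2$. Thus, for all $y\in\mathbb B_r$,

$$\mathbf E\,\mathcal W(g_E(y))\le\Big(1-\frac1{2m}\Big)\mathcal W(y)+e^{2c/\varepsilon}.$$

Let $\mathcal A_j$ be the event that $y_1,\dots,y_j\in\mathbb B_r$. By (10) and induction, $\mathbf E[\mathcal W(x_j);\mathcal A_j]\le(j+1)e^{2c/\varepsilon}$. Markov's inequality and (10) give $\mathbf P(\mathcal A_{j-1}\setminus\mathcal A_j)\le2je^{-6c/\varepsilon}$. Summing over $j$,

$$\mathbf P(\mathcal A_R^c)\le R(R+1)e^{-6c/\varepsilon}\le2e^{-2c/\varepsilon}.\tag{11}$$

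**Step 2: the chain reaches the origin sooner than it leaves.** Let $x_0$ be arbitrary, and let $\sigma$ be the first $j$ with $x_j\in\mathbb B_{r/4}$.

Since $-\log(1-p)/p$ is bounded on $(0,\bar p]$, there is $C_1$ with $\mathbf P(X>t)\ge e^{-C_1t/\varepsilon}$. Fix $\delta\le\delta_0$ with $3C_1\delta\le c/2$. For large $\kappa p$ we have $\mathbf P(X\le\delta)\ge1/2$. Lack of memory then gives

$$\mathbf P(3\delta<X\le4\delta)\ge\tfrac12e^{-c/(2\varepsilon)}.$$

By (8), $\operatorname{dist}(y_1,\mathcal Z)\ge\delta$ with probability at least $\frac12e^{-c/(2\varepsilon)}$.

Apply Lemma 3 to $y_1$, with radius $r/4$. By (9), the prescribed edges occur with probability at least $\pi_0^{L_0/h}$. The intervening translations are independent of the edges, and their total length has mean at most $L_0|\omega|/(\kappa p)\le\eta/2$. So it is at most $\eta$ with probability at least $1/2$.

Repeating the attempt in blocks of $\lceil L_0/h\rceil$ steps gives, for a constant $C_2$,

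$$\mathbf E\sigma\le4\lceil L_0/h\rceil\,\pi_0^{-L_0/h}e^{c/(2\varepsilon)}\le e^{C_2/h+c/(2\varepsilon)}\le e^{c/\varepsilon}.\tag{12}$$

The last inequality holds for large $\kappa p$, because $1/h=1/(\kappa p\,\varepsilon)$.

**Step 3: contraction.** Let $D_j$ be the derivative of $x_0\mapsto x_j$. Each factor of $D_j$ has norm at most $e^{n\Psi_1h}$, and at most one if it is evaluated in $\mathbb B_r$. For $x_0\in\mathbb B_{r/4}$, apply (7) and (9) to each column of $D_j$. This gives

$$\mathbf E[\|D_j\|^2;\mathcal A_j]\le d\,(1-c_0h/m)^j.$$

Now let $x_0$ be arbitrary, and restart the chain at time $\sigma$. Note that $hR\ge2c\kappa p$. By (11), (12) and Markov's inequality, the following three events hold with probability $1-o(1)$ as $\kappa p\to\infty$:

- $\sigma\le R/2$;
- $y_{\sigma+1},\dots,y_{\sigma+R}\in\mathbb B_r$;
- the product of the $R/2$ factors following time $\sigma$ has norm at most $e^{-c_0hR/(8m)}$.

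On their intersection, $\log\|D_R\|\le n\Psi_1h\sigma-c_0hR/(8m)$. In all cases, $\log\|D_R\|\le n\Psi_1hR$. Since $\mathbf E\sigma=o(R)$,

$$\sup_{x_0}\mathbf E\log\|D_R\|\le-\Big(\frac{c_0}{8m}-o(1)\Big)hR<0.$$

The variable $\log\|D_R\|$ is bounded, and $e^t\le1+t+t^2$ for $|t|\le1$. Hence $\langle w_3\rangle_R(f_+)<1$ for small $\alpha$. Lemma 4 gives the asserted decay.

Choose $k$ with $\langle w_3\rangle_k(F)<1$. The finitely many derivatives involved are uniformly continuous. So there are $\vartheta<1$ and $\delta'>0$ such that

$$\mathbf E\operatorname{dist}(F^{(k)}x,F^{(k)}y)^\alpha\le\vartheta\operatorname{dist}(x,y)^\alpha\qquad\text{if }\operatorname{dist}(x,y)\le\delta'.$$

It follows that $[P^k\varphi]_\alpha\le\vartheta[\varphi]_\alpha+2(\delta')^{-\alpha}\|\varphi\|_\infty$. Since $\kappa\ge\kappa p$ is large, (F1) and Lemma 2 prove statement 1.

**Step 4: concentration.** Let $\bar\nu$ be the average of $(g_E)_*\nu$ over an active set $E$. Stationarity reads $\nu=(T_{\tau\omega})_*(q\nu+(1-q)\bar\nu)$. Iterating gives $\nu=\mathbf E\,(T_{N\tau\omega})_*\bar\nu$, so $\nu$ is also stationary for the chain $(y_j)$.

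Average over $R$ consecutive steps of this stationary chain. By (11) and (12),

$$\nu(M\setminus\mathbb B_r)\le e^{c/\varepsilon}/R+2e^{-2c/\varepsilon}\le3e^{-cp/\tau}.$$

Since $\mathbb B_r\subset S_G(\gamma)$, this proves statement 2. □

## Appendix E: Proof of Theorem 2

Write $P$ for the Markov operator of $f$. Let $f^{(k)}$ take the values $f_i$ with probabilities $\pi_i$. Put $J_i=J_{f_i}$, $V_i=V_{f_i}$ and $\Lambda=(1-\Delta)^{s/2}$.

The operator $P^k$ on $H^s$ is unitarily equivalent to the following operator on $L^2$:

$$\Lambda P^k\Lambda^{-1}=\sum_i\pi_iA_iV_i,\qquad A_i=\Lambda J_i^{-1/2}\,(V_i\Lambda^{-1}V_i^{-1}).$$

By (F3) and (F4), $A_i$ has order zero. Its principal symbol on $\hat M$ is $J_i^{-1/2}|Df_i^{-\top}\xi|^{-s}$.

We split this symbol into a factor evaluated before the map and a factor evaluated after it. Let $B_i$ be an operator of order zero with principal symbol

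$$w_1(f_i;x,\xi)^{1/2}=J_i(x)^{-1/4}\,|Df_i(x)^{-\top}\xi|^{-d/2}.$$

Let $C_i$ be an operator of order zero whose principal symbol $c_i$ is defined by

$$c_i\big(\hat f_i(x,\xi)\big)=J_i(x)^{-1/4}\,|Df_i(x)^{-\top}\xi|^{d/2-s}.$$

By (F4), the operators $B_iV_iC_iV_i^{-1}$ and $A_i$ have the same principal symbol. Hence $A_iV_i-B_iV_iC_i$ is compact, by (F5).

Form the row operator $\mathsf B=(\sqrt{\pi_i}B_iV_i)_i$ from $\bigoplus_iL^2$ to $L^2$, and the column operator $\mathsf C=(\sqrt{\pi_i}C_i)_i$ in the opposite direction. Then $\Lambda P^k\Lambda^{-1}-\mathsf{BC}$ is compact. The essential norm is submultiplicative and satisfies the $C^*$-identity. Since the $V_i$ are unitary,

$$\|P^k\|_{\rm ess}^2\le\|\mathsf{BB}^*\|_{\rm ess}\|\mathsf C^*\mathsf C\|_{\rm ess}=\Big\|\sum_i\pi_iB_iB_i^*\Big\|_{\rm ess}\Big\|\sum_i\pi_iC_i^*C_i\Big\|_{\rm ess}.$$

By (F5), the first factor equals $\langle w_1\rangle_k(f)$ and the second equals $\max\sum_i\pi_ic_i^2$.

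Let $\Gamma\ge1$ bound the norms of all $Df_i$ and their inverses. Since $J_i(f_i^{-1}y)^{-1}=J_{f_i^{-1}}(y)$, we have

$$c_i(y,\cdot)^2\le\Gamma^{|2s-d|}J_{f_i^{-1}}(y)^{1/2}.$$

Reversing the order of independent factors shows that $(f^{(k)})^{-1}$ has the law of $(f^{-1})^{(k)}$. Therefore

$$\|P^k\|_{\rm ess}^2\le\Gamma^{|2s-d|}\,\langle w_1\rangle_k(f)\,\langle w_2\rangle_k(f^{-1}).$$

By (5), this is less than one for $s$ near $d/2$. □

## Appendix F: Proof of Proposition 3

We first show that the activation times can move the position and the direction independently. Call each application of a map $g_e^{\pm1}$ a *kick*.

**Lemma 6.** *For each $z=(x,\xi)\in\hat M$ there is a sequence of at most $4d$ edges, called its pattern, with the following property. If $(e_1,\dots,e_L)$ contains the pattern as a subsequence, then*

$$(t_1,\dots,t_L)\mapsto\hat g_{e_L}\hat T_{t_L\omega}\cdots\hat g_{e_1}\hat T_{t_1\omega}(z)\in\hat M$$

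*is a submersion at some point of $(0,\infty)^L$. The same holds, with a possibly different pattern, for $t\mapsto g_{e_L}^{-1}T_{-t_L\omega}\cdots g_{e_1}^{-1}T_{-t_1\omega}(x)\in M$.*

*Proof.* Let $y_j$ be the position just before the $j$th kick. Put

$$\phi_j=b_{e_j}\cdot y_j,\qquad a_j=h\Psi'(\phi_j),\qquad\Pi_e=b_eb_e^\top.$$

Since $b_e\cdot\omega\ne0$, we can choose positive $t_1,t_2,\dots$ in turn so that the $\phi_j$ take any prescribed values modulo $2\pi$.

A variation $\dot t$ produces variations $v_j$ of $y_j$, with

$$v_1=\dot t_1\omega,\qquad v_{j+1}=(I-a_j\Pi_{e_j})v_j+\dot t_{j+1}\omega.$$

In particular, the choice of $\dot t_j$ gives $b_{e_j}\cdot v_j$ any desired value. The direction after $j$ kicks is the normalization of

$$(I-a_j\Pi_{e_j})^{-1}\cdots(I-a_1\Pi_{e_1})^{-1}\xi,\qquad\text{where }(I-a\Pi_e)^{-1}=I+\frac a{1-2a}\Pi_e.\tag{13}$$

It depends on $t$ only through the $a_i$, and $\dot a_i=h\Psi''(\phi_i)\,b_{e_i}\cdot v_i$.

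*Kicks outside the pattern.* For such a kick before the end of the pattern, let $\phi_j$ be a critical point of $\Psi$, and use only variations with $b_{e_j}\cdot v_j=0$. Then $a_j=\dot a_j=0$. The step only adds a multiple of $\omega$ to $v$, which the next step can remove. Kicks after the pattern, with their times fixed, act by a diffeomorphism of $\hat M$. We may therefore assume that the word equals the pattern. We build it in two parts.

*First part: directions.* Order the edges of a spanning tree so that the first has $b_e\cdot\xi\ne0$ and each later edge is adjacent to an earlier one. The first part consists of two passes through this list, so it has $2d$ kicks.

For the moment regard $a_1,\dots,a_{2d}$ as free. In the first pass, take them nonzero and successively small enough. Adjacent edges satisfy $b_e\cdot b_{e'}=\pm1$. So a kick on an edge with nonzero difference makes the differences on all adjacent tree edges nonzero, and keeps nonzero differences nonzero. The vector $\xi'$ obtained after the first pass thus has $b_e\cdot\xi'\neq0$ on every tree edge.

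In the second pass take $a_i=0$. The derivatives of (13) with respect to these last $d$ parameters are the vectors $(b_e\cdot\xi')b_e$, which span $\mathbb R^d$. Hence (13) is a submersion in $(a_i)$ on an open set whose closure contains the origin.

The range of $h\Psi'$ is an interval with $0$ in its interior. By analyticity, it contains only finitely many critical values. We can therefore realize a submersion point as $a_i=h\Psi'(\phi_i)$ with $\Psi''(\phi_i)\ne0$ for all $i$. All $\dot a_i$ are then free, so the first part produces every variation of the direction.

*Second part: positions.* Take $\phi_j=0$ throughout. Then $a_j=a:=h\Psi'(0)\ne0$. Also $\dot a_j=0$, since $\Psi''(0)=0$. Varying the times of this part therefore leaves the direction unchanged to first order.

The position variations that these times produce form a subspace $\mathcal R$. It starts as $\{0\}$, and a kick on $e$ replaces it by

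$$\mathcal R'=(I-a\Pi_e)(\mathcal R+\mathbb R\omega).$$

If $\omega\notin\mathcal R$, any kick raises the dimension. If $\omega\in\mathcal R\ne\mathbb R^d$, choose $e$ with $b_e\notin\mathcal R$. Then

$$(I-a\Pi_e)^{-1}\omega=\omega+\frac{a\,(b_e\cdot\omega)}{1-2a}\,b_e\notin\mathcal R.$$

So $\omega\notin\mathcal R'$, and the next kick raises the dimension. After at most $2d$ kicks, $\mathcal R=\mathbb R^d$.

The total differential is block triangular with surjective diagonal blocks. It is therefore surjective.

For the inverse maps, only the second part is needed. At $\phi_j=0$ we have $Dg_e^{-1}=(I-a\Pi_e)^{-1}$, and the same argument applies with this matrix and its inverse exchanged. For a kick outside the pattern, choose $\phi_j$ so that $Dg_e^{-1}=I$. □

**Lemma 7.** *Let $(e,U)$ have one of the limit laws of Lemma 5. Put $\bar f_+=g_e\circ T_U$ and $\bar f_-=g_e^{-1}\circ T_{-U}$. Then $\langle w_1\rangle_j(\bar f_+)<1$ and $\langle w_2\rangle_j(\bar f_-)<1$ for all large $j$.*

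*Proof.* Define $\mathcal T\varphi(z)=\mathbf E[w_1(f;z)\varphi(\hat fz)]$ with $f=\bar f_+$. Then $\langle w_1\rangle_j(\bar f_+)=\|\mathcal T^j1\|_\infty$. Put $L=8dm$.

*Step 1: partial smoothing.* The symmetric matrix $Dg_e$ has one eigenvalue in $[1-2h\Psi_1,1+2h\Psi_1]$, and its other eigenvalues equal one. So the weight of one step is at most

$$(1-2h\Psi_1)^{-1/2}(1+2h\Psi_1)^d\le e^{2nh\Psi_1}.$$

By Assumption 2, the weight of $L$ steps is at most $e^{0.4}<3/2$.

Fix $z$. In a sequence of independent uniform edges, the waiting time until the pattern of $z$ appears as a subsequence has mean at most $4dm$. Hence the first $L$ edges contain it with probability at least $1/2$.

For such a word, the endpoint is an analytic function of the translation parameters. These range over the connected manifold $(0,\infty)^L$ or $\mathbb H^L$, and have a smooth density there. Since $t\omega\in\mathbb H$, Lemma 6 gives a submersion point in both cases. By analyticity, almost every point is a submersion point.

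Choose a compact set of pairs (word, parameters) that consists of submersion points and has probability at least $2/5$. Near each of its points, the endpoint can be completed by some of the parameters to a coordinate system. By the inverse function theorem, this remains true, with Jacobian bounded below, for all initial points $z'$ near $z$. A finite cover shows that the endpoint law restricted to this compact set has a bounded density, uniformly for $z'$ near $z$.

Finitely many such neighborhoods cover $\hat M$. The remaining event has probability at most $3/5$, and $\frac32\cdot\frac35=\frac9{10}$. Thus, for continuous $\varphi\ge0$,

$$\|\mathcal T^L\varphi\|_\infty\le\tfrac9{10}\|\varphi\|_\infty+C\|\varphi\|_{L^1(\hat M)}.\tag{14}$$

*Step 2: concentration of volume.* Let $\bar V=\mathbf E\,V_f$, a contraction of $L^2(M)$. By (6),

$$\mu_j:=\|\mathcal T^j1\|_{L^1(\hat M)}=\mathbf E\int J_{f^{(j)}}^{1/2}\,dx=\int\bar V^j1\,dx.$$

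Suppose $\bar V\varphi=\varphi$. The operators $V_f$ are unitary, so strict convexity gives $V_f\varphi=\varphi$ almost surely. The support of $U$ contains $0$, and translations act continuously on $L^2$. Hence $V_{g_e}\varphi=\varphi$, and $|\varphi|^2dx$ is a finite $g_e$-invariant measure.

Iterating $g_e$ drives $x_e$ to zero unless $x_e=\pi$. By Poincaré recurrence, this measure is carried by the Lebesgue-null set $\{x_e\in\{0,\pi\}\}$. So $\varphi=0$.

The mean ergodic theorem now shows that the Cesàro means of $\mu_j$ tend to zero. Since $\mu_j\ge0$, the same holds for $\mu_{jL}$.

*Step 3: conclusion.* Apply (14) to $\varphi=\mathcal T^{jL}1$ and sum over $0\le j<k$. This gives

$$\frac1{10}\sum_{j=1}^k\|\mathcal T^{jL}1\|_\infty\le1+C\sum_{j<k}\mu_{jL}=o(k).$$

So some term on the left is less than one. By submultiplicativity, $\langle w_1\rangle_j(\bar f_+)\to0$.

For $f=\bar f_-$, use the operator $\varphi\mapsto\mathbf E[J_f^{1/2}\varphi\circ f]$ on $C(M)$. Its one-step weight is at most $(1-2h\Psi_1)^{-1/2}$. The second assertion of Lemma 6 gives (14) on $M$. Step 2 applies because $g_e$ and $g_e^{-1}$ have the same invariant measures, and Step 3 is unchanged. □

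**Proof of the proposition.** Suppose that (5) fails for all $k$ along a sequence of parameters with $\kappa\to\infty$, $\kappa\tau=h$ and $\kappa p\le K$. Then $\tau\to0$ and $\tau/p\ge h/K$. Pass to a subsequence on which $\tau/p\to\rho\in(0,\infty]$.

Fix $j$ as in Lemma 7 for the corresponding limit law. By Lemma 5 and the remark following it, eventually $\langle w_1\rangle_j(f_+)<1$ and $\langle w_2\rangle_j(f_-)<1$. For each such choice of parameters, Lemma 4 shows that both factors in (5) tend to zero as $k\to\infty$. This is a contradiction. □

## Appendix G: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Put $K_0=\max\{K(1),K_*\}$, with $K(1)$ from Proposition 1. That proposition and Lemma 2 prove case (A).

For case (B), let $K_1(h)$ exceed both $K_*$ and the threshold of Proposition 3 for $K=K_0$. If $\kappa p\ge K_0$, case (A) applies. Otherwise, Proposition 3 and Theorem 2 show that $P$ is quasi-compact on $H^s$ for some $s>d/2$. Lemma 2 completes the proof. □

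**Proof of Corollary 1.**

1. The empirical measures converge by (F2). The variables $(\beta_{i,j}(k)-p)\Psi(\theta_i(k)-\theta_j(k))$ are bounded martingale differences, so their averages tend to zero almost surely. Summing (1) over time gives the formula for $\Omega_i$.

2. Fix $p_0\in(0,\bar p]$ and an admissible space on which $P_{p_0}$ has a spectral gap. The operator
$$P_p\varphi=\sum_{E\subset\mathcal E}p^{|E|}(1-p)^{m-|E|}\,\varphi\circ F_E$$
is a polynomial in $p$. For an analytic family of bounded operators, a simple isolated eigenvalue persists and its spectral projection is analytic [21, Ch. VII]. The rest of the spectrum stays in a disc of radius less than one for $p$ near $p_0$. Since $P_p1=1$, the projection is $\varphi\mapsto\nu_p(\varphi)$ for real $p$ near $p_0$. Smooth functions belong to every admissible space, so the claim follows.

3. By statement 2, $\Omega_i-\Omega_j$ is analytic near every point of $(0,\bar p]$. As $p\to0$, it tends to $\omega_i-\omega_j\ne0$. Its zeros therefore have no accumulation point in $[0,\bar p]$. □

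## Appendix H: Proof of Proposition 2

For $v\in\mathbf 1_n^\perp\setminus\{0\}$, put $Q_k=\sum_iv_i^k$ and

$$\Phi(v)=\log Q_2-\frac{Q_4}{Q_2^2}.$$

With $\partial_{ij}=\partial_i-\partial_j$, define

$$\mathcal L\varphi=\frac12\sum_{i<j}(v_i-v_j)^2\partial_{ij}^2\varphi,\qquad\mathcal C(\varphi,\psi)=\sum_{i<j}(v_i-v_j)^2\,\partial_{ij}\varphi\,\partial_{ij}\psi.$$

At a point with $Q_1=0$ and $Q_2=1$, expanding the sums gives

$$\mathcal LQ_2=2n,\qquad\mathcal LQ_4=6nQ_4+6,$$

$$\mathcal C(Q_2,Q_2)=4nQ_4+12,\qquad\mathcal C(Q_2,Q_4)=8(nQ_6+3Q_4-Q_3^2).$$

The chain rule then yields

$$\mathcal L\log Q_2=2n-2nQ_4-6,$$

$$\mathcal L(Q_4/Q_2^2)=2nQ_4+12nQ_4^2-16nQ_6+6-12Q_4+16Q_3^2.$$

By the Cauchy–Schwarz inequality, $Q_6\ge Q_4^2$ and $Q_3^2\le Q_4\le1$. Hence

$$\mathcal L\Phi\ge n+n(1-2Q_4)^2-16\ge1.\tag{15}$$

Consider the limit map $f=g_e\circ T_U$ of Lemma 5 with $\rho=\infty$. For $e=\{i,j\}$,

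$$Df(x)v=v-h\Psi'(x_e+b_e\cdot U)\,(v_i-v_j)\,b_e.$$

Since $b_e\cdot\omega\ne0$, the angle $x_e+b_e\cdot U$ is uniform on the circle. Thus $\Psi'$ at this angle has mean zero and variance $\varsigma^2=\frac1{2\pi}\int_0^{2\pi}\Psi'^2>0$. Taylor's formula gives, uniformly in $x$ and unit $v$,

$$\mathbf E[\Phi(Df(x)v)-\Phi(v)]=\frac{h^2\varsigma^2}m\,\mathcal L\Phi(v)+O(h^3).$$

By (15), this has a positive lower bound for each sufficiently small $h$.

Fix such an $h$. As $\kappa\to\infty$ and $\kappa p\to0$, we have $\tau\to0$ and $\tau/p\to\infty$. By Lemma 5, a uniform positive lower bound therefore also holds for the sampled map $f_+$, once $\kappa$ is large and $\kappa p$ is small.

The increments of $\Phi$ are bounded, and do not change when $v$ is rescaled. The strong law for bounded martingale differences gives

$$\liminf_{j\to\infty}\frac1j\,\Phi\big(Df_+^{(j)}(x)v\big)>0\quad\text{almost surely.}$$

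Finally, $|\Phi(v)-2\log|v||\le1$, and the active steps have density $1-q>0$. Applying this from the first active step onward proves the claim. □

## References

[1] M. Jafarian, M. H. Mamduhi, and K. H. Johansson, "Stochastic stability of discrete-time phase-coupled oscillators over uncertain and random networks," arXiv:2104.05477, 2021.

[2] F. Dörfler and F. Bullo, "Synchronization in complex networks of phase oscillators: A survey," *Automatica*, vol. 50, 2014.

[3] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 2006.

[4] O. V. Popovych, Y. L. Maistrenko, and P. A. Tass, "Phase chaos in coupled oscillators," *Phys. Rev. E*, vol. 71, 2005.

[5] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[6] A. Sarlette and R. Sepulchre, "Synchronization on the circle," arXiv:0901.2408, 2009.

[7] P. Groisman, R. Huang, and H. Vivas, "The Kuramoto model on dynamic random graphs," arXiv:2206.02642, 2022.

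[8] Y. Bakhtin and T. Hurth, "Invariant densities for dynamical systems with random switching," *Nonlinearity*, vol. 25, 2012.

[9] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, "Qualitative properties of certain piecewise deterministic Markov processes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 51, 2015.

[10] É. Le Page, "Théorèmes limites pour les produits de matrices aléatoires," in *Probability Measures on Groups*, Lecture Notes in Math. 928. Springer, 1982.

[11] P. G. Barrientos and D. Malicet, "Mostly contracting random maps," arXiv:2412.03729, 2024.

[12] J. DeWitt and D. Dolgopyat, "Conservative coexpanding on average diffeomorphisms," arXiv:2503.06855, 2025.

[13] J. DeWitt, D. Dolgopyat, and Z. Zhang, "Ergodicity of (co)expanding on average random dynamical systems," arXiv:2605.21199, 2026.

[14] A. Brown, H. Lee, D. Obata, and Y. Ruan, "Absolute continuity of stationary measures," arXiv:2409.18252, 2024.

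[15] T. Bénard and Z. Zhang, "Rigidity and equidistribution of random walks by diffeomorphisms near the conservative regime," arXiv:2605.27008, 2026.

[16] S. Ben Ovadia, "Thermodynamic formalism out of equilibrium Part II: Semi-Ruelle operator, conformal measures, and effective expansion and quasi-compactness," arXiv:2609.12068, 2026.

[17] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[18] P. H. Baxendale, "Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms," *Probab. Theory Related Fields*, vol. 81, 1989.

[19] H. Hennion, "Sur un théorème spectral et son application aux noyaux lipchitziens," *Proc. Amer. Math. Soc.*, vol. 118, 1993.

[20] L. Breiman, "The strong law of large numbers for a class of Markov chains," *Ann. Math. Statist.*, vol. 31, 1960.

[21] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

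[22] M. A. Shubin, *Pseudodifferential Operators and Spectral Theory*, 2nd ed. Springer, 2001.

[23] R. T. Seeley, "Integro-differential operators on vector bundles," *Trans. Amer. Math. Soc.*, vol. 117, 1965.
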